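\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calKL}{\mathcal{KL}}
\newcommand{\Rz}{\mathcal{R}_0}

\title[Input-to-State Stability of the SIR Model]{A Short Proof of Input-to-State Stability for the SIR Model of Infectious Diseases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Ito's theorems on input-to-state stability
(ISS) of the SIR model. The newborn/immigration rate has a positive nominal
value, and its perturbation is any continuous function that keeps the rate
non-negative. If the basic reproduction number $\Rz$ is less than one, the
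model is ISS about the disease-free equilibrium on the whole state space. If
$\Rz>1$, it is ISS about the endemic equilibrium on every compact set of
states with positive infected population. The gains are linear and the decay
is exponential. Neither the gain nor the rate depends on the compact set.
Both results come from differentiating one classical function. In the endemic
case, the bound $e^y\ge 1+y$ shows that an exponential of this function obeys
a linear differential inequality, which is integrated directly.
\end{abstract}

\maketitle

\section{Introduction}

The SIR model with demography is a basic description of how an infection dies
out or persists in a population \cite{Hethcote}. The outcome is decided by the
basic reproduction number $\Rz$, which is proportional to the inflow of
newborns and immigrants. That inflow is never exactly constant, so one wants
to know how far its variation can move the populations from equilibrium.
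Input-to-state stability (ISS) \cite{Sontag} makes this question precise.

Ito \cite{Ito20} answered it for both equilibria, assuming a positive nominal
inflow. For $\Rz<1$, he proved ISS about the disease-free equilibrium on the
whole state space \cite[Theorem 4.1]{Ito20}. For $\Rz>\gamma/\mu+2$, where
$\gamma$ and $\mu$ are the recovery and death rates, he proved that the
endemic equilibrium is asymptotically stable and attracts every state with
infected individuals. Under the same condition he proved ISS on compact sets
that avoid a corner of the state space \cite[Theorem 5.1]{Ito20}. His endemic
Lyapunov function has six pieces, its derivative is estimated in twelve cases,
and its parameters are tuned to the compact set.

Smooth strict Lyapunov functions and ISS results were later obtained by Ito
\cite{Ito22}, and by Ito, Malisoff and Mazenc \cite{IMM22,IMM23} for models
with quarantine and vaccination. The constructions in \cite{Ito22,IMM22}
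proceed by strictification, in which a preliminary function is modified to
supply missing negative terms in its derivative.\footnote{This account of
\cite{Ito22,IMM22,IMM23} relies on their abstracts and on the discussion in
\cite{Krstic}, not on a line-by-line comparison. No priority is claimed here
for smoothness of the Lyapunov function or for relaxing the condition on
$\Rz$.} Krstic \cite{Krstic} found short strictifications for related
predator--prey systems, in which the input enters differently.

The purpose of this paper is to prove the two stability theorems of
\cite{Ito20} without a partition of the state space, tuned parameters or
strictification. The endemic theorem is obtained for every $\Rz>1$ and every
compact set on which the infected population is positive. The piecewise
functions of \cite{Ito20} are not re-examined. They are replaced by smooth ISS
Lyapunov functions.

The starting function is not new. Up to a constant factor, it is the one used
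by Vargas-De-Le\'on \cite{Vargas} for constant inflow; see also
\cite[Section 2.2]{Survey}. Its apparent defect is that its dissipation stays
bounded as the infected population tends to zero, while the function itself
diverges. The observation made here is that exponentiation turns this
saturated dissipation into linear dissipation, with explicit constants and on
the whole domain at once. That Lyapunov functions can be rescaled to decay
exponentially is known in general \cite{PralyWang}. For the SIR model, the
plain exponential does it, and the verification takes two lines. Large
perturbations are handled through the total population, an idea taken from
\cite{Ito20}.

\section{Preliminaries}\label{sec:prelim}

Let $\Rset_+=[0,\infty)$, and let $|\cdot|$ be the $1$-norm. Inputs are
continuous functions $u:\Rset_+\to\Rset$, and $\|u\|=\sup_{t\ge0}|u(t)|$. The
class $\calK$ consists of the continuous strictly increasing functions
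$\Rset_+\to\Rset_+$ vanishing at zero. A continuous function $\Phi$ is of
class $\calKL$ if it is of class $\calK$ in its first argument and decreases
to zero in its second.

Consider a system $\dot x=f(x,u)$ on a forward invariant set $X$, with
$f(\hat x,0)=0$, and write $\tilde x=x-\hat x$. The system is \emph{ISS on
$K\subset X$} if there are $\Phi\in\calKL$ and a gain $\Gamma\in\calK$ with
\begin{equation}\label{eq:iss}
|\tilde x(t)|\le\Phi(|\tilde x(0)|,t)+\Gamma(\|u\|)
\end{equation}
for all $t\ge0$, all $x(0)\in K$ and all admissible inputs.

Let $V:X\to\Rset_+$ be continuously differentiable, vanish exactly at
$\hat x$, and have compact sublevel sets. It is an \emph{ISS Lyapunov function
on $X$} for input values in an interval $J$ if there are
$\chi,\alpha\in\calK$ such that
\begin{equation}\label{eq:isslyap}
V(x)\ge\chi(|u|)\ \Rightarrow\ \dot V\le-\alpha(V(x))
\qquad(x\in X,\ u\in J),
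\end{equation}
where $\dot V=(\partial V/\partial x)f(x,u)$ \cite{SontagWang}. As in
\cite{Ito20}, when $J$ is open, $|u|$ may be replaced by $|\rho(u)|$ for a
homeomorphism $\rho:J\to\Rset$ with $\rho(0)=0$.

The estimates \eqref{eq:iss} below require no theorem on ISS. They follow from
the fact that, for constants $\lambda>0$ and $c\ge0$,
\begin{equation}\label{eq:gronwall}
\dot y\le-\lambda y+c\ \text{ on }\Rset_+
\quad\Rightarrow\quad y(t)\le e^{-\lambda t}y(0)+c/\lambda .
\end{equation}

\section{SIR Model}\label{sec:sir}

The susceptible, infected and recovered populations $x=(S,I,R)\in\Rset_+^3$
obey
\begin{equation}\label{eq:sir}
\dot S=B-\mu S-\beta IS,\qquad
\dot I=\beta IS-\sigma I,\qquad
\dot R=\gamma I-\mu R,
\end{equation}
where $\beta,\gamma,\mu>0$ and $\sigma=\gamma+\mu$. The newborn/immigration
rate is $B(t)=\hat B+u(t)$ with a constant $\hat B>0$. An input is
\emph{admissible} if $u(t)\ge-\hat B$ for all $t$.

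Solutions stay in $\Rset_+^3$, because each right-hand side is non-negative
when its own variable vanishes. They exist for all $t\ge0$, because
$N=S+I+R$ satisfies $\dot N=B-\mu N$. The second equation is linear in $I$,
so the sets $\{I>0\}$ and $\{I=0\}$ are both forward invariant.

Put $\hat N=\hat B/\mu$ and $\Rz=\beta\hat N/\sigma$. The target equilibrium
$\hat x=(\hat S,\hat I,\hat R)$ and the domain $X$ are
\begin{align*}
\hat x&=x_f:=(\hat N,0,0), & X&=\Rset_+^3 &&\text{if }\Rz\le1,\\
\hat x&=x_e:=\Bigl(\frac{\sigma}{\beta},\frac{\mu(\Rz-1)}{\beta},
\frac{\gamma(\Rz-1)}{\beta}\Bigr), & X&=\{x\in\Rset_+^3:I>0\}
&&\text{if }\Rz>1 .
\end{align*}
In both cases $\hat S+\hat I+\hat R=\hat N$ and $\gamma\hat I=\mu\hat R$, and
the number $d=\sigma/\beta-\hat S$ satisfies $d\ge0$ and $d\hat I=0$. Write
$\tilde x=(s,i,r)$ and $n=s+i+r=N-\hat N$. Then \eqref{eq:sir} becomes
\begin{equation}\label{eq:nir}
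\dot n=u-\mu n,\qquad
\dot I=\beta I(n-i-r-d),\qquad
\dot r=\gamma i-\mu r .
\end{equation}

In this notation, the function of \cite{Vargas} is
\begin{equation}\label{eq:V}
V=\frac{H}{\beta}+Q,\qquad
H=\int_{\hat I}^{I}\frac{\xi-\hat I}{\xi}\,\mathrm{d}\xi,\qquad
Q=\frac{r^2}{2\gamma}+\frac{n^2}{2\mu}.
\end{equation}
Thus $H=I$ for $\hat x=x_f$, and $H=i-\hat I\ln(I/\hat I)$ for $\hat x=x_e$.
Bounding the denominator $\xi$ by the limits of integration gives
\begin{equation}\label{eq:Hbounds}
2\min\{I,\hat I\}\,H\le i^2\le2\max\{I,\hat I\}\,H .
\end{equation}

\begin{lemma}\label{lem:V}
Let $\kappa=\sqrt{2\mu}+4(\beta\hat N+2\mu)^{1/2}+2\sqrt{2\gamma}$. For all
$x\in X$ and $u\ge-\hat B$,
\begin{align}
\dot V&\le-dI-\frac{i^2}{2}-\frac{\mu}{2}Q+\frac{u^2}{\mu^2},
\label{eq:Vdot}\\
|\tilde x|&\le\kappa\sqrt V .\label{eq:Vlower}
\end{align}
The function $V$ vanishes exactly at $\hat x$, and its sublevel sets are
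compact subsets of $X$.
\end{lemma}

\begin{proof}
By \eqref{eq:nir} and $d\hat I=0$,
\begin{align*}
\dot V&=i(n-i-r-d)+\Bigl(ri-\frac{\mu}{\gamma}r^2\Bigr)
+\Bigl(\frac{nu}{\mu}-n^2\Bigr)\\
&=-dI-i^2+in-n^2-\frac{\mu}{\gamma}r^2+\frac{nu}{\mu}.
\end{align*}
Inserting $in\le(i^2+n^2)/2$ and $nu/\mu\le n^2/4+u^2/\mu^2$ gives
\eqref{eq:Vdot}, since $n^2/4+\mu r^2/\gamma\ge\mu Q/2$.

Next, $M=\max\{I,\hat I\}$ is at most $\hat N+|n|$. If $|n|\le\hat N$, then
\eqref{eq:Hbounds} gives $i^2\le4\hat NH\le4\beta\hat NV$. Otherwise
$i^2\le M^2\le4n^2\le8\mu V$. Together with $n^2\le2\mu V$, $r^2\le2\gamma V$
and $|\tilde x|\le|n|+2|i|+2|r|$, this proves \eqref{eq:Vlower}. The last
assertion follows from $V(\hat x)=0$, \eqref{eq:Vlower}, and the fact that
$H\to\infty$ as $I\to0$ when $\hat I>0$.
\end{proof}

\section{Disease-Free Equilibrium}\label{sec:free}

For $\Rz<1$, inequality \eqref{eq:Vdot} is already linear in $V$.

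\begin{theorem}\label{thm:free}
Let $\hat B>0$, $\Rz<1$ and $\lambda_f=\min\{\sigma(1-\Rz),\mu/2\}$. For every
$x(0)\in\Rset_+^3$, every admissible input and every $t\ge0$,
\begin{equation}\label{eq:freeest}
|x(t)-x_f|\le\kappa\sqrt{V(x(0))}\,e^{-\lambda_ft/2}
+\frac{\kappa}{\mu\sqrt{\lambda_f}}\|u\| .
\end{equation}
The model \eqref{eq:sir} is ISS on $\Rset_+^3$ with a linear gain. For $u=0$,
the equilibrium $x_f$ is asymptotically stable with domain of attraction
$\Rset_+^3$. The polynomial $V$ is an ISS Lyapunov function on $\Rset_+^3$ for
$u\in[-\hat B,\infty)$.
\end{theorem}

\begin{proof}
Here $H=I$ and $\beta d=\sigma(1-\Rz)$, so \eqref{eq:Vdot} yields
\[
\dot V\le-\lambda_fV+u^2/\mu^2 .
\]
This gives \eqref{eq:isslyap} with $\chi(\ell)=2\ell^2/(\lambda_f\mu^2)$ and
$\alpha(\ell)=\lambda_f\ell/2$. By \eqref{eq:gronwall} and \eqref{eq:Vlower},
it also gives \eqref{eq:freeest}. Since
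$V\le|\tilde x|/\beta+(1/\gamma+1/\mu)|\tilde x|^2/2$, estimate
\eqref{eq:freeest} implies \eqref{eq:iss}. Setting $u=0$ in \eqref{eq:iss}
proves stability and attraction.
\end{proof}

\section{Endemic Equilibrium}\label{sec:endemic}

From now on $\Rz>1$, so that $\hat x=x_e$, $d=0$ and
$X=\{x\in\Rset_+^3:I>0\}$. Define
\begin{gather*}
\lambda=\frac{\mu}{2}\min\{\Rz-1,1\},\qquad
a=\frac{\hat I}{\beta},\qquad
u_*=\mu\sqrt{\frac{\lambda a}{2}},\\
g=\max\Bigl\{\frac{\kappa}{\mu}\sqrt{\frac{2}{\lambda}},\
\frac1\mu+\frac{2\hat N}{u_*}\Bigr\}.
\end{gather*}
These constants depend only on $\beta,\gamma,\mu$ and $\hat B$. The main
result reads as follows.

\begin{theorem}\label{thm:endemic}
Let $\hat B>0$ and $\Rz>1$. For every compact set $K\subset X$ there is
$C_K>0$ such that
\begin{equation}\label{eq:endest}
|x(t)-x_e|\le C_K|x(0)-x_e|\,e^{-\lambda t/4}+g\|u\|
\end{equation}
for every $x(0)\in K$, every admissible input and every $t\ge0$. In
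particular, \eqref{eq:sir} is ISS on $K$. For $u=0$, the equilibrium $x_e$ is
asymptotically stable, and its domain of attraction is $X$.
\end{theorem}

This contains \cite[Theorem 5.1]{Ito20}. There $\Rz>\gamma/\mu+2$ is assumed,
and ISS is asserted on a compact set containing a given compact subset of the
interior of $\{x\in X:S+I>\hat S\}$. Theorem~\ref{thm:endemic} is derived from
the next result.

\begin{theorem}\label{thm:W}
Let $\hat B>0$ and $\Rz>1$. The function
\begin{equation}\label{eq:W}
W=a\bigl(e^{V/a}-1\bigr)
\end{equation}
is smooth on $X$, and its sublevel sets are compact and cover $X$. For all
$x\in X$ and $u\ge-\hat B$,
\begin{equation}\label{eq:Wdot}
\dot W\le-\lambda W+\Bigl(1+\frac Wa\Bigr)\frac{u^2}{\mu^2}.
\end{equation}
In particular, $W$ is an ISS Lyapunov function on $X$ for $u\in[-u_*,u_*]$.
\end{theorem}

The exponential in \eqref{eq:W} is explained by a scalar inequality, which is
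the key step of this paper.

\begin{lemma}\label{lem:key}
Let $z>0$, $q\ge0$ and $h=z-1-\ln z$. Then
\[
1-e^{-(h+q)}\le(z-1)^2+q .
\]
\end{lemma}

Theorem~\ref{thm:endemic} allows all admissible inputs, whereas the Lyapunov
property in Theorem~\ref{thm:W} is stated for a restricted range. The same is
true in \cite{Ito20}, where the Lyapunov functions of Theorem 5.2 work on
compact sets and for bounded subintervals of $(-\mu\hat I,\infty)$. The
following supplement covers all of those sets and intervals with one function.
It is not used in the proofs of the theorems above.

\begin{proposition}\label{prop:U}
Let $\hat B>0$ and $\Rz>1$, and put $p(y)=y+(\mu/\beta)\ln(1+y/\hat I)$ for
$y>-\hat I$. Then
\[
U=V+\frac H\beta+\frac{(s+p(i))^2}{2\sigma}
\]
is an ISS Lyapunov function on $X$ for $u\in(-\sigma\hat I,\infty)$. No ISS
Lyapunov function on $X$ exists for a larger open interval of input values.
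\end{proposition}

\section{Proofs of the Endemic Results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:key}}

The inequality $e^y\ge1+y$ gives $h\ge0$, $1-e^{-q}\le q$ and
\[
e^{-h}=ze^{1-z}\ge z(2-z)=1-(z-1)^2 .
\]
Hence $1-e^{-(h+q)}=(1-e^{-h})+e^{-h}(1-e^{-q})\le(z-1)^2+q$. \qed

\subsection{Proof of Theorem \ref{thm:W}}

The function $W$ is a smooth increasing function of $V$, so the assertion on
sublevel sets follows from Lemma~\ref{lem:V}. Take $z=I/\hat I$ and $q=Q/a$ in
Lemma~\ref{lem:key}. Then $h=H/\hat I$ and $h+q=V/a$. Since
$i^2=a\mu(\Rz-1)(z-1)^2$, inequality \eqref{eq:Vdot} and the lemma give
\begin{equation}\label{eq:saturated}
\dot V\le-\lambda a\bigl((z-1)^2+q\bigr)+\frac{u^2}{\mu^2}
\le-\lambda a\bigl(1-e^{-V/a}\bigr)+\frac{u^2}{\mu^2}.
\end{equation}
Multiplication by $e^{V/a}=1+W/a$ yields \eqref{eq:Wdot}. By the choice of
$u_*$,
\begin{equation}\label{eq:Wsmall}
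|u|\le u_*\ \Rightarrow\ \dot W\le-\frac\lambda2W+\frac{u^2}{\mu^2}.
\end{equation}
Thus \eqref{eq:isslyap} holds for $W$ with $\chi(\ell)=4\ell^2/(\lambda\mu^2)$
and $\alpha(\ell)=\lambda\ell/4$. \qed

\subsection{Proof of Theorem \ref{thm:endemic}}

Let $x(0)\in X$. Since $V\le W$, \eqref{eq:Vlower} gives
$|\tilde x|\le\kappa\sqrt W$. If $\|u\|\le u_*$, then \eqref{eq:Wsmall} and
\eqref{eq:gronwall} imply
\begin{equation}\label{eq:global}
|\tilde x(t)|\le\kappa\sqrt{W(x(0))}\,e^{-\lambda t/4}+g\|u\| .
\end{equation}
If $\|u\|>u_*$, then $|\tilde x|\le N+\hat N\le|n|+2\hat N$ and
$\dot n=u-\mu n$ imply
\[
|\tilde x(t)|\le|\tilde x(0)|e^{-\mu t}+\frac{\|u\|}{\mu}
+2\hat N\frac{\|u\|}{u_*}.
\]
As $\lambda/4\le\mu$, estimate \eqref{eq:global} holds in this case too.

On a compact set $K\subset X$, the variable $I$ is bounded away from zero and
$V$ is bounded. By \eqref{eq:V}, \eqref{eq:Hbounds} and $W\le Ve^{V/a}$, there
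is $C_K$ with $\kappa\sqrt W\le C_K|\tilde x|$ on $K$. This proves
\eqref{eq:endest}.

For $u=0$, choosing $K$ to be a neighborhood of $x_e$ gives asymptotic
stability, and \eqref{eq:global} shows that every point of $X$ is attracted.
No other point is attracted, because $\{I=0\}$ is invariant. \qed

\begin{remark}
The division into small and large inputs follows \cite[Section 6.3]{Ito20}.
Here the constant $2\hat N$ is charged entirely to the gain. The transient
term in \eqref{eq:endest} therefore vanishes at $x(0)=x_e$, as the class
$\calKL$ requires.
\end{remark}

\subsection{Proof of Proposition \ref{prop:U}}

By Lemma~\ref{lem:V} and $U\ge V$, the function $U$ vanishes exactly at $x_e$
and has compact sublevel sets. Put $v=u/\sigma>-\hat I$ and
$\rho=\ln(1+v/\hat I)$. Equation \eqref{eq:sir} gives
\[
\dot s=\sigma(v-i)-(\mu+\beta I)s,\qquad
\frac{\mathrm d}{\mathrm dt}p(i)=(\mu+\beta I)s,\qquad
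\dot H=\beta is .
\]
Hence $\dot U=\dot V+sv+p(i)(v-i)$. Choose $c>0$ such that the positive
definite quadratic form $i^2/2+\mu Q/2$ is at least $3c|\tilde x|^2$. From
\eqref{eq:Vdot} and $sv\le c|\tilde x|^2+v^2/(4c)$,
\[
\dot U\le-2c|\tilde x|^2+Cv^2+p(i)(v-i),\qquad
C=\frac{\sigma^2}{\mu^2}+\frac1{4c}.
\]
Therefore $\dot U\le-c|\tilde x|^2$ unless
\begin{equation}\label{eq:bad}
c|\tilde x|^2+p(i)(i-v)<Cv^2 .
\end{equation}

For $\ell\ge0$, let $E_\ell$ consist of $x_e$ and all $x\in X$ satisfying
\eqref{eq:bad} for some $v$ with $|\rho|\le\ell$. The function $p$ is
increasing and $p(0)=0$. Thus $p(i)(v-i)$ is positive only if $i$ lies between
$0$ and $v$, and it never exceeds $vp(v)$. So \eqref{eq:bad} implies
$c|\tilde x|^2<Cv^2+vp(v)$. It follows that \eqref{eq:bad} is impossible for
$v=0$, that $E_\ell$ is bounded, and that $E_\ell$ shrinks to $x_e$ as
$\ell\to0$.

Moreover, $i-v\le I-\hat Ie^{-\ell}$ for $|\rho|\le\ell$, and
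$p(i)\to-\infty$ as $I\to0$. Hence $p(i)(i-v)\to\infty$ as $I\to0$, uniformly
for $|\rho|\le\ell$, and $I$ is bounded away from zero on $E_\ell$.

Consequently $m(\ell)=\sup_{E_\ell}U$ is finite and non-decreasing, and it
tends to zero as $\ell\to0$. Pick $\chi\in\calK$ with $\chi>m$ on
$(0,\infty)$. Then $U\ge\chi(|\rho|)$ excludes \eqref{eq:bad}, and so implies
$\dot U\le-c|\tilde x|^2$. The function
$\ell\mapsto\inf\{c|\tilde x|^2:U(x)\ge\ell\}$ is non-decreasing and positive
for $\ell>0$, so it dominates some $\alpha\in\calK$. This proves
\eqref{eq:isslyap}.

Finally, $\hat B-\sigma\hat I=\mu\sigma/\beta$. A larger open interval
therefore contains a value $u$ with $0<\hat B+u<\mu\sigma/\beta$. For this
constant input, Theorem~\ref{thm:free} with nominal rate $\hat B+u$ gives
$I(t)\to0$ along every solution. An ISS Lyapunov function on $X$ would make
its large sublevel sets forward invariant. This is impossible, since they are
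compact subsets of $X$. \qed

\section{Obstacles and Keys to the Short Proof}\label{sec:keys}

Two obstacles to strict Lyapunov functions for $x_e$ are described in
\cite[Section 7]{Ito20}. The first concerns sums of functions of $S$, $I$ and
$R$ separately. The function $V$ is instead a sum of functions of $N$, $I$ and
$R$. In these coordinates, the substitution $s=n-i-r$ gives the $I$-equation
its own damping term, and the coupling between $I$ and $R$ cancels in
$\dot V$.

The second obstacle is the equilibrium $x_f$ on the boundary of $X$, which the
sublevel sets must avoid. Since
\[
1+\frac Wa=\frac{\hat I}{I}\exp\Bigl(\frac{i}{\hat I}+\frac Qa\Bigr),
\]
each sublevel set of $W$ keeps a positive distance from $\{I=0\}$, although
together they fill $X$. The obstacle survives in the constant $C_K$, and some
such dependence is unavoidable. If \eqref{eq:iss} held on all of $X$ with one
function $\Phi$, continuous dependence on initial data would extend it, for
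$u=0$, to the constant solution $x_f$. That solution does not converge to
$x_e$.

The barrier at $I=0$ creates a further difficulty. As $I\to0$, the term $H$
diverges while its dissipation $i^2/2$ stays bounded. Saturated dissipation is
the situation studied under the name of strong integral ISS \cite{CAI}.
Lemma~\ref{lem:key} describes the saturation by the particular function
$1-e^{-V/a}$. For this function, the scalar inequality \eqref{eq:saturated}
becomes linear after one substitution. This step replaces estimates on
individual sublevel sets, and it is why $\lambda$, $u_*$ and $g$ do not depend
on $K$.

Only the widest input range, in Proposition~\ref{prop:U}, calls for extra
terms. There $s+p(i)$ is, up to a factor, the classical Li\'enard variable of
the second-order equation satisfied by $\ln(I/\hat I)$. Adding a second energy
in this way is a familiar device; see the discussion in \cite{Krstic}.

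\section{Concluding Remarks}

For a positive nominal inflow, ISS of the SIR model has been derived from the
single inequality \eqref{eq:Vdot}. The result holds on $\Rset_+^3$ for
$\Rz<1$, and on compact subsets of $\{I>0\}$ for $\Rz>1$. In the first case
the inequality is linear as it stands. In the second it becomes linear after
exponentiation, and the total population takes care of large inputs. The rates
and gains are explicit, but they were chosen to keep the proof short and are
not claimed to be optimal. It would be useful to know whether
Lemma~\ref{lem:key} also shortens the feedback designs for models with
vaccination and quarantine.

\begin{thebibliography}{99}

\bibitem{Survey}
N. Cangiotti, M. Capolli, M. Sensi and S. Sottile,
A survey on Lyapunov functions for epidemic compartmental models,
arXiv:2301.11947, 2023.

\bibitem{CAI}
A. Chaillet, D. Angeli and H. Ito,
Combining iISS and ISS with respect to small inputs: the Strong iISS property,
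\emph{IEEE Trans. Automat. Control}, \textbf{59} (2014), 2518--2524.

\bibitem{Hethcote}
H. W. Hethcote,
The mathematics of infectious diseases,
\emph{SIAM Rev.}, \textbf{42} (2000), 599--653.

\bibitem{Ito20}
H. Ito,
Input-to-state stability and Lyapunov functions with explicit domains for SIR
model of infectious diseases,
arXiv:2005.13378, 2020.

\bibitem{Ito22}
H. Ito,
Strict smooth Lyapunov functions and vaccination control of the SIR model
certified by ISS,
\emph{IEEE Trans. Automat. Control}, \textbf{67} (2022), 4514--4528.

\bibitem{IMM22}
H. Ito, M. Malisoff and F. Mazenc,
Strict Lyapunov functions and feedback controls for SIR models with quarantine
and vaccination,
\emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{27} (2022), 6969--6988.

\bibitem{IMM23}
H. Ito, M. Malisoff and F. Mazenc,
Feedback control of isolation and contact for SIQR epidemic model via strict
Lyapunov function,
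\emph{Math. Control Relat. Fields}, \textbf{13} (2023).

\bibitem{Krstic}
M. Krstic,
Asymmetry demystified: strict CLFs and feedbacks for predator--prey
interconnections,
arXiv:2602.21594, 2026.

\bibitem{PralyWang}
L. Praly and Y. Wang,
Stabilization in spite of matched unmodeled dynamics and an equivalent
definition of input-to-state stability,
\emph{Math. Control Signals Systems}, \textbf{9} (1996), 1--33.

\bibitem{Sontag}
E. D. Sontag,
Smooth stabilization implies coprime factorization,
\emph{IEEE Trans. Automat. Control}, \textbf{34} (1989), 435--443.

\bibitem{SontagWang}
E. D. Sontag and Y. Wang,
On characterizations of the input-to-state stability property,
\emph{Systems Control Lett.}, \textbf{24} (1995), 351--359.

\bibitem{Vargas}
C. Vargas-De-Le\'on,
Constructions of Lyapunov functions for classic SIS, SIR and SIRS epidemic
models with variable population size,
\emph{Foro-Red-Mat}, \textbf{26} (2009).

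\end{thebibliography}

\end{document}
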